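\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{goal}{Goal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\val}{\operatorname{val}}

\title{A note about independent values in the learning-augmented secretary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the secretary problem with predicted values, no algorithm is both 1-consistent and $1/e$-robust.
Choo and Ling \cite{CL24} showed this with an explicit distribution over values that are constant but strongly correlated.
We determine exactly how far such a construction can go without correlation.
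When the predictions are fixed and the values are drawn independently from known distributions, the optimal guarantee of a 1-consistent algorithm is an explicit constant $\rho = 0.379\ldots$, both for the expected competitive ratio and for the probability of hiring the best candidate.
Our hard instances give each candidate at most two possible values, which do not scale with the number of candidates.
Since $\rho > 1/e$, every hard distribution that rules out $1/e$-robustness must be correlated.
A single hidden coin is enough correlation: we give a mixture of two product distributions, with four outcomes in total, that goes below $1/e$.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ candidates with positive values $v_1, \ldots, v_n$ are presented in a uniformly random order.
An algorithm sees the identity and value of each arrival, and must either hire that candidate and stop, or lose that candidate for good.
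Write $r$ for the value hired ($r = 0$ if there is none) and $v^* = \max_i v_i$.
The two usual objectives are the success probability $\Pr(r = v^*)$ and the expected competitive ratio $\E[r/v^*]$, which is at least as large.
The classical cutoff rule guarantees $1/e$ for both \cite{Lin61,Dyn63}.

In the learning-augmented model of Fujii and Yoshida \cite{FY24}, the algorithm also receives predictions $\wh v = (\wh v_1, \ldots, \wh v_n)$ in advance.
It is \emph{1-consistent} if it surely hires a best candidate when $v = \wh v$, and \emph{$\beta$-robust} if its expected competitive ratio is at least $\beta$ on every input.
They showed that the best robustness of a 1-consistent algorithm lies between $0.215$ and $0.348$.
Karisani et al.\ \cite{KDB26} raised the first number to $0.221$, and Choo and Ling \cite{CL24} lowered the second to $1/3$.
Recently, Chen and Tang \cite{CT26} characterized the optimum, which is about $0.306$, and Balkanski et al.\ \cite{BCGY26} located it between $0.306$ and $0.307$.

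The last two hardness results use reductions to ordinal algorithms.
The proof of \cite{CL24} instead exhibits a table: a prediction $\wh v$ and a distribution $\cD$ of the true values $(X_1, \ldots, X_n)$.
Every such table bounds the robustness of all 1-consistent algorithms by
\[
\val(\wh v, \cD) = \sup \left\{ \E[r/v^*] : \text{the algorithm is 1-consistent and knows $\cD$} \right\} .
\]
Here consistency is required whether or not $\cD$ gives positive probability to $\wh v$.\footnote{Nothing depends on this convention. Independently resetting each $X_i$ to $\wh v_i$ with probability $\eps/n$ preserves product distributions and changes $\val$ by at most $\eps$.}
The table of \cite{CL24} shows that hard values need not grow with $n$.
However, its two random columns are tightly coupled: outside the prediction, one is always a fixed multiple of the other.
It is natural to ask whether this feature can be removed as well.

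\begin{goal}
\label{goal}
How small can $\val(\wh v, \cD)$ be when $\cD$ is a product distribution? Can it be smaller than $1/e$?
\end{goal}

Without the consistency requirement, this is the full-information best-choice problem.
Gilbert and Mosteller \cite{GM66} found the limiting success probability $0.5801\ldots$ for identically distributed values.
For arbitrary independent values in random order, Esfandiari et al.\ \cite{EHLM20} obtained $0.517$, and Nuti \cite{Nut22} proved that $0.5801\ldots$ remains the answer.
Predictions have also been combined with priors in prophet inequalities \cite{KK25,BCL26}, where the objective and the advice are different.
For Goal~\ref{goal}, the best bounds we are aware of are $0.306$, from the worst-case algorithms above, and $1/2$, from a trivial instance with two candidates.

In this note, we resolve Goal~\ref{goal}.
Theorem~\ref{thm:product} gives product distributions whose value approaches a constant $\rho = 0.379\ldots$, and Theorem~\ref{thm:tight} shows that no product distribution goes lower, for any $n$ and any prediction.
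Thus consistency costs almost the entire advantage that known independent distributions have over $1/e = 0.367\ldots$, but not quite all of it.
Theorem~\ref{thm:coin} shows that mixing just two product distributions does cross $1/e$.
Both constructions use a device of \cite{FY24,CL24}: the predicted best candidate is worthless, yet must be hired if it arrives before the first wrong prediction is seen.

\paragraph{The constant.}
Let $J(z) = \int_0^z \frac{e^t - 1}{t}\,dt$, let $c = 0.80435\ldots$ solve $J(c) = 1$, and let $K = e^c - 1 - c = 0.43089\ldots$.
Define
\[
g(z) = \begin{cases} e^{-z} J(z) & \text{if } 0 \le z \le c,\\[2pt] e^{-c} + K \int_c^z \frac{e^{-t}}{t}\,dt & \text{if } z \ge c. \end{cases}
\]
This is the known value of the full-information problem with a Poisson$(z)$ number of candidates (see \cite{Gne04}), and $g(\infty) = 0.5801\ldots$; we will only use the formula.
Put $a = g + g'$, $V(z) = \max\{e^{-z}, g(z)\}$ and $A(z) = V(z) + z\,a(z)$.
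With $\Lambda = 1.08$, our constant is
\[
\rho = \min_{0 \le \lambda \le \Lambda} P(\lambda), \qquad \text{where} \qquad P(\lambda) = \int_0^1 t\, e^{-\lambda(1-t)} A(\lambda t)\,dt .
\]
Lemma~\ref{lem:numbers} below verifies that $0.379 < \rho < 0.3792$.
Direct differentiation shows that $g$ and $a$ are continuously differentiable and that
\begin{equation}
\label{eq:identities}
e^z g'(z) = \int_0^1 \big(1 - J(tz)\big)_+\,dt, \qquad
z\,a(z) = \int_0^z V(y)\,dy, \qquad
\lambda P'(\lambda) + (\lambda + 2) P(\lambda) = A(\lambda).
\end{equation}
On $[0,c]$ we have $a(z) = (1 - e^{-z})/z$ and $A = 1$.
On $(c, \infty)$ we have $A' = a$ and $a' = -\gamma$, where $\gamma(z) = K e^{-z}/z^2$.
Also, $V \ge e^{-c}$ everywhere.

We call candidate $i$ \emph{correct} if $X_i = \wh v_i$, and \emph{wrong} otherwise.

\begin{theorem}
\label{thm:product}
For every $\delta > 0$ there are constants $m$ and $s$, a prediction $\wh v$ and a product distribution $\cD$ on $n = m+2$ candidates such that $\val(\wh v, \cD) \le \rho + \delta$.
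Each candidate takes at most two values, all from $\{1, s, \ldots, s^{m+2}\}$.
\end{theorem}
\begin{proof}
Fix $\lambda$ with $P(\lambda) = \rho$, let $p = \lambda/m$ and $s > 1$, and consider Table~\ref{tab:product}.
Call candidates $3, \ldots, m+2$ \emph{optional}.

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
& $X_1$ & $X_2$ & $X_i$ for $3 \le i \le m+2$, independently\\
\midrule
Prediction & $s$ & $1$ & $1$\\
True value & $s$ & $s^2$ & $s^i$ with probability $p$, and $1$ otherwise\\
\bottomrule
\end{tabular}
\caption{A hardness construction with independent values.}
\label{tab:product}
\end{table}

Missing the best candidate gives a ratio of at most $1/s$, so it suffices to show that the optimal success probability tends to $P(\lambda)$ as $m \to \infty$.
There are two phases.
\begin{enumerate}
\item Some wrong candidate has been seen.

Only the unseen optional candidates whose index exceeds that of the best arrival so far still matter.
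Suppose that there are $k$ of them.
Let $C_k$ be the optimal success probability if the best arrival so far has been rejected, and $V_k$ the optimal success probability if it is still on offer.
Then $C_0 = 0$, and conditioning on the first of the $k$ candidates to arrive gives
\[
V_k = \max\{(1-p)^k, C_k\}, \qquad C_k = (1-p)\,C_{k-1} + \frac{p}{k} \sum_{l < k} V_l .
\]
The functions $g'$, $a$ and $V$ are Lipschitz on $[0, \lambda]$.
So $g' = a - g$ and \eqref{eq:identities} give $g(kp) = (1-p)\,g((k-1)p) + \frac{p}{k} \sum_{l<k} V(lp) + O(p^2)$, uniformly in $1 \le k \le m$.
Since $(1-p)^l = e^{-lp} + O(p)$, the error $\max_{l \le k} |C_l - g(lp)|$ grows by $O(p^2)$ per step.
Hence $V_k = V(kp) + O(p)$, and
\[
A_k := V_k + p \sum_{l<k} V_l = A(kp) + O(p).
\]

\item No wrong candidate has been seen.

A 1-consistent algorithm must reject a correct optional candidate, and must hire candidate 1, which is a failure.
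Let $W_k$ be the optimal success probability when candidates 1 and 2 and exactly $k$ optional candidates are unseen.
Conditioning on the next arrival gives $(k+2) W_k = A_k + k(1-p) W_{k-1}$.
\end{enumerate}
Multiplying the last recursion by $k+1$ and unrolling it, we obtain a Riemann sum:
\[
W_m = \sum_{k=0}^m \frac{(k+1)(1-p)^{m-k} A_k}{(m+1)(m+2)} \longrightarrow \int_0^1 t\, e^{-\lambda(1-t)} A(\lambda t)\,dt = \rho . \qedhere
\]
\end{proof}

Before showing that this construction is optimal, we show what one coin flip adds.

\begin{theorem}
\label{thm:coin}
For $n = 4$ and every $s > 1$, there are a prediction $\wh v$ and a mixture $\cD$ of two product distributions, with four outcomes and values in $\{1, s, \ldots, s^5\}$, such that $\val(\wh v, \cD) \le \frac{11}{30} + \frac{1}{s}$.
For $s = 1000$, this is less than $1/e$.
\end{theorem}
\begin{proof}
Consider Table~\ref{tab:coin}.
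Given the coin, only one column is random, so the values are conditionally independent.

\begin{table}[htb]
\centering
\begin{tabular}{ccccccc}
\toprule
& $X_1$ & $X_2$ & $X_3$ & $X_4$ & Probability & Hidden coin\\
\midrule
Prediction & $s$ & $1$ & $1$ & $1$ & & \\
\midrule
1 & $s$ & $s^2$ & $1$ & $1$ & $0.3$ & heads\\
2 & $s$ & $s^2$ & $s^3$ & $1$ & $0.3$ & heads\\
3 & $s$ & $s^4$ & $s^3$ & $1$ & $0.2$ & tails\\
4 & $s$ & $s^4$ & $s^3$ & $s^5$ & $0.2$ & tails\\
\bottomrule
\end{tabular}
\caption{A hardness construction with one bit of correlation.}
\label{tab:coin}
\end{table}

As before, we bound the success probability, and every decision is forced until a wrong candidate arrives.
We claim that it is optimal to hire the first wrong candidate.
\begin{enumerate}
\item It is candidate 2 or candidate 4.
Given the history, it is the best with probability at least $1/2$.
\item It is candidate 3, and $X_4 = 1$ has been seen.
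Rows 2 and 3 remain, so it is the best with probability $3/5$.
\item It is candidate 3, and it is the first arrival.
Hiring succeeds on row 2, which has weight $0.3$.
Rejecting succeeds on weight at most $0.4$ if candidate 4 precedes candidate 2.
Otherwise it succeeds on weight at most $0.2$, because rows 3 and 4 look the same when candidate 2 arrives.
The average is again $0.3$.
\end{enumerate}
This rule succeeds exactly when the best candidate comes first among candidate 1 and the wrong candidates.
That has probability $\frac{0.3}{2} + \frac{0.3}{3} + \frac{0.2}{3} + \frac{0.2}{4} = \frac{11}{30}$.
\end{proof}

\begin{theorem}
\label{thm:tight}
For every $n$, every prediction $\wh v$ and every product distribution $\cD$, some 1-consistent algorithm that knows $\cD$ hires a best candidate with probability at least $\rho$.
In particular, $\val(\wh v, \cD) \ge \rho > 1/e$.
\end{theorem}

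Number the candidates so that $\wh v_1 \ge \cdots \ge \wh v_n$.
As in \cite{FY24}, the algorithm trusts the prediction until it is contradicted: while all arrivals are correct, it hires candidate 1 and rejects anyone else.
Starting with the first wrong candidate, it plays optimally for $\cD$.
This is 1-consistent.
We analyze it by induction on the set of unseen candidates, using four lemmas.
Lemma~\ref{lem:numbers} collects numerical facts, and Lemma~\ref{lem:free} bounds the success probability after the first error.
Lemmas~\ref{lem:high} and~\ref{lem:low} account for errors above and below $\wh v_1$, respectively.

\paragraph{Numerical facts.}
Besides $c$, $K$ and $g(\infty)$, we need the following values, rounded to five decimals.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$z$ & $g(z)$ & $a(z)$ & $\gamma(z)$ & $A(z)$\\
\midrule
$c$ & $0.44738$ & $0.68704$ & $0.29796$ & $1$\\
$1$ & $0.48563$ & $0.64415$ & $0.15852$ & $1.12978$\\
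$\Lambda$ & $0.49736$ & $0.63285$ & $0.12545$ & $1.18085$\\
\bottomrule
\end{tabular}
\end{center}
We also need $P(1) = e^{-1} \int_0^1 z e^z A(z)\,dz \approx 0.37915$.
To check it, note that on $[c, \infty)$ the integrand has the antiderivative $(z^2 - z + 1) e^z a(z) - K(\ln z + 1/z)$.

\begin{lemma}
\label{lem:numbers}
Let $\kappa = a + a'$ and $Y(\lambda) = e^\lambda P(\lambda)$.
\begin{enumerate}[(a)]
\item The functions $e^z g(z)$ and $e^z a(z)$ are convex on $[0, \infty)$. On $[c, \Lambda]$, $\kappa$ is increasing and $\kappa < 0.508$.
\item $Y$ is increasing and convex, and $Y'' > 0.508\, e^{\Lambda}$ on $(c, \Lambda]$.
\item $P \le 1/2$ on $[0, \Lambda]$, and $0.379 < \rho < 0.3792$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $(e^z g)' = e^z a$ and $(e^z a)' = e^z \kappa$, so convexity follows if $e^z \kappa$ is positive and increasing.
On $[0,c]$ this holds because $e^z a = (e^z - 1)/z$ has positive Taylor coefficients.
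On $[c, \infty)$ we have $\kappa = a - \gamma$ and $\kappa' = 2\gamma/z > 0$.
Finally, $\kappa(\Lambda) \approx 0.5074$.

(b) Let $\phi(z) = e^z A(z)$, so that $Y(z) = \int_0^1 t\,\phi(zt)\,dt$ and $z^4 Y''(z) = \int_0^z w^3\,d\phi'(w)$.
The derivative $\phi'$ equals $e^w$ before $c$ and jumps by $e^c a(c)$ at $c$.
After $c$, the function $\phi'' = e^w (A + 2a - \gamma)$ starts above $4.64$ and increases, since $(A + 2a - \gamma)' = \kappa + 2\gamma/w > 0$.
So $\phi$ and $Y$ are increasing and convex.
Moreover, $\int_0^c w^3 e^w\,dw + c^3 e^c a(c) > 0.99$.
For $z \in (c, \Lambda]$ this gives
\[
Y''(z) \ge 1.16 + (0.99 - 1.16\,c^4)/\Lambda^4 > 1.5 > 0.508\,e^\Lambda .
\]

(c) We have $P(0) = 1/2$ and $P' < 0$ on $[0,c]$.
At any point of $(c, \Lambda]$ where $P' \ge 0$, \eqref{eq:identities} gives $P \le A/(\lambda+2) < 1/2$.
Thus $P \le 1/2$ throughout.
At a zero of $P'$ we have $\lambda P'' = a - P > 0$, so $P'$ can only change sign from negative to positive.
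Since $P'(1) = A(1) - 3P(1) \in (-0.0077, 0)$, the minimizer lies in $(1, \Lambda]$.
Between $1$ and the minimizer,
\[
P'(\lambda) \ge \lambda P'(\lambda) \ge A(\lambda) - (\lambda+2) P(1) \ge -0.0077 + 0.25(\lambda - 1).
\]
Hence $P(1) - 0.00012 \le \rho \le P(1)$.
\end{proof}

\paragraph{After the first error.}
We first remove ties.
Draw private uniform numbers $Z_i \in [0,1]$ and order the triples $(X_i, -i, Z_i)$ lexicographically.
Let $\mu$ be the sum of the laws of these triples and of the triples $(\wh v_i, -i, Z_i)$, and replace each triple by the $\mu$-measure of the set below it.
Almost surely, this refines the original order.
We may therefore assume the following.
The $X_i$ are independent reals with continuous distribution functions $F_i$.
There are disjoint intervals $I_1 > I_2 > \cdots > I_n$ such that, almost surely, candidate $i$ is correct exactly when $X_i \in I_i$, and no other candidate falls in $I_i$.

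For a set $S$ of candidates and a level $x$, let $U_S(x) = \prod_{i \in S} F_i(x)$.
Let $C_S(x)$ be the optimal probability of hiring a candidate that is the best in $S$ and above $x$, when $S$ arrives in random order and consistency is not required.
It is nonincreasing in $x$.
Put $h_i(x) = -\ln F_i(x)$, and call $\sum_{i \in S} h_i(x) = -\ln U_S(x)$ the \emph{depth} of $x$ in $S$.
Since the $h_i$ are monotone and continuous, a finite depth $y$ determines every $h_i$ with $i \in S$, as a nondecreasing 1-Lipschitz function of $y$.
We may thus define $Q(y) = \frac12 \sum_{i \in S} h_i^2$.
We abbreviate $S \cup \{j\}$ and $S \setminus \{j\}$ by $S+j$ and $S-j$.

Part (a) of the next lemma is essentially the theorem of \cite{Nut22}, and we prove it by the same kind of threshold rule.
Parts (b) and (c) are refinements needed to reach the exact constant.

\begin{lemma}
\label{lem:free}
Let $x$ have depth $z \in [0, \infty]$ in $S$.
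\begin{enumerate}[(a)]
\item $C_S(x) \ge g(z)$.
\item If $z < \infty$ and $j \notin S$, then $C_{S+j}(x) \ge F_j(x)\, g(z) + (1 - F_j(x))\, a(z)$.
\item If $c \le z \le \Lambda$, then $C_S(x) \ge g(z) + \gamma(z) Q(z) + \int_c^z \gamma(y) Q(y)\,dy$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the candidates independent uniform arrival times in $[0,1]$, which the algorithm can simulate.
Let $\theta_u \ge x$ be a level of depth $y_u = \min\{z, c/(1-u)\}$ in $S$, with $\theta_u = x$ when $y_u = z$.
A candidate arriving at time $u$ is \emph{eligible} if it exceeds $\theta_u$.
We hire the first eligible candidate that beats all earlier ones.

The thresholds are nonincreasing.
So the success probability is the probability that the best candidate is eligible, minus the probability that the best of its predecessors exists and is eligible.
Let $R_u(t) = \prod_i (1 - t + t F_i(\theta_u))$ be the probability that nobody above $\theta_u$ arrives before time $t$.
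The best arrival before $t$, if any, has a uniform arrival time in $[0,t]$.
So the probability that it is eligible and that the overall best arrives after $t$ is
\[
\frac1t \int_0^t (1 - R_u(t))\,du - \int_0^t (1 - R_u(1))\,du .
\]
Dividing by $1-t$ gives the probability that it is eligible, given that the overall best arrives at time $t$.
The success probability is therefore
\begin{equation}
\label{eq:threshold}
\int_0^1 \left\{ 1 - R_u(1) - \int_u^1 \left( \frac{1 - R_u(t)}{t} - \big(1 - R_u(1)\big) \right) \frac{dt}{1-t} \right\} du .
\end{equation}
For fixed $R_u(1)$, the quantity $R_u(t)$ enters with the positive coefficient $1/(t(1-t))$.

(a) By convexity, $1 - t + t e^{-h} \ge e^{-th}$.
So $R_u(t) \ge e^{-t y_u}$, with equality at $t = 1$.
Let $w(u,y)$ be the expression in braces with $R_u(t)$ replaced by $e^{-ty}$.
Then $w(u,0) = 0$ and
\[
\partial_y w(u,y) = e^{-y} - \int_u^1 \frac{e^{-ty} - e^{-y}}{1-t}\,dt = e^{-y}\big(1 - J((1-u)y)\big).
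\]
By \eqref{eq:identities}, $\int_0^1 w(u, y_u)\,du = \int_0^z g'(y)\,dy = g(z)$.

(b) Use the same thresholds on $S+j$.
This multiplies $R_u(t)$ by $1 - t(1 - F_j(\theta_u))$, so the expression in braces is at least $w(u, y_u) + (1 - F_j(\theta_u))\,\partial_y w(u, y_u)$.
The second term vanishes when $y_u < z$, and it integrates to $(1 - F_j(x))\,g'(z)$.

(c) The inequality $e^b \ge 1 + b + b^2/2 + b^3/6$, valid for all real $b$, gives
\[
(1 - t + te^{-h})\,e^{th} = (1-t) e^{th} + t e^{-(1-t)h} \ge 1 + t(1-t) \left( \frac{h^2}{2} + (2t-1) \frac{h^3}{6} \right).
\]
The last bracket is at least $(1 - \Lambda/3)\,h^2/2 \ge 0$ when $h \le \Lambda$.
So the expression in braces in \eqref{eq:threshold} exceeds $w(u, y_u)$ by at least
\[
\int_u^1 e^{-t y_u} \sum_{i \in S} \left( \frac{h_i(\theta_u)^2}{2} + (2t-1) \frac{h_i(\theta_u)^3}{6} \right) dt .
\]
Let $\tau = 1 - c/z$.
Integrating over $u \in [\tau, 1]$, where $\theta_u = x$, gives time $t$ the weight $(t - \tau)_+ e^{-tz}$.
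This weight has integral $\gamma(z)$, and it is nondecreasing on $[0,1]$ because $c < 1$.
So the cubic terms contribute a nonnegative amount, and we gain at least $\gamma(z) Q(z)$.
For $u < \tau$, substitute $y = c/(1-u)$.
The gain there is at least $\int_c^z (1 - \Lambda/3)\, c\,(e^c - 1)\, y^{-3} e^{-y} Q(y)\,dy$.
This suffices, since $(1 - \Lambda/3)\,c\,(e^c - 1)/\Lambda > 0.58 > K$.
\end{proof}

\paragraph{Before the first error.}
A state of the trusting phase is a pair $(T, f)$.
Here $T \ni 1$ is the set of unseen candidates, and $f$ is the largest rejected value ($-\infty$ if there is none), which lies below $I_1$.
The best candidate of $T$ is called the \emph{winner} if it exceeds $f$; otherwise there is no winner.

Let $x_0$ be the upper end of $I_1$.
A candidate is \emph{high} if its value is above $I_1$, and \emph{low} if it is below $I_1$.
Let $p_i$, $q_i$ and $\ell_i$ be the probabilities that candidate $i$ is high, that it is correct, and that it is both wrong and low.
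These add up to 1.

If the next arrival is a wrong candidate $i$ of value $x$, the algorithm succeeds with probability
\[
B_i(x) = \begin{cases} \max\{U_{T-i}(x), C_{T-i}(x)\} & \text{if } x > f,\\ C_{T-i}(f) & \text{if } x \le f. \end{cases}
\]
Define its \emph{surplus} as $\sigma_i(x) = B_i(x) - \rho \Pr(\text{there is a winner} \mid X_i = x)$, and let
\[
H = \sum_{i \in T} \E[\sigma_i(X_i);\ i \text{ is high}], \qquad L = \sum_{i \in T} \E[\sigma_i(X_i);\ i \text{ is wrong and low}].
\]
For $x > f$, Lemma~\ref{lem:free}(a) gives $\sigma_i(x) \ge e^{-c} - \rho > 0.068$.

Finally, let $\lambda(T)$ be the sum of the numbers $h_i(x_0)$, $i \in T$, with one largest term left out.
The omitted candidate plays the role of candidate 2 in Table~\ref{tab:product}.
Our potential is
\[
\Phi(T) = \begin{cases} P(\lambda(T)) - \rho & \text{if } \lambda(T) \le \Lambda,\\ 0 & \text{otherwise.} \end{cases}
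\]
By Lemma~\ref{lem:numbers}(c), $0 \le \Phi < 0.2$.

\begin{lemma}
\label{lem:high}
In every state,
$\displaystyle (1 - p_1)\big(U_{T-1}(x_0) - \rho\big) + H + \sum_{i \in T-1} (1 - p_i)\,\Phi(T-i) \ge |T|\,\Phi(T)$.
\end{lemma}
\begin{proof}
Fix $j \in T$ with the largest $p_j$.
Depths and the function $Q$ refer to $S = T-j$, so $x_0$ has depth $\lambda = \lambda(T)$.
For $x \ge x_0$, let $\Gamma(x) = \sum_{i \in T} \int_x^\infty (B_i - U_{T-i})\,dF_i$, whose integrands are nonnegative.
Since $\sum_{i \in T} \int_x^\infty U_{T-i}\,dF_i = 1 - U_T(x)$, we have
\begin{equation}
\label{eq:gamma}
\sum_{i \in T} \int_x^\infty \sigma_i\,dF_i = \Gamma(x) + 1 - U_T(x) - \rho \sum_{i \in T} (1 - F_i(x)).
\end{equation}

We begin with an estimate of $\Gamma$ when $\lambda > c$.
Let $z = \min\{\lambda, \Lambda\}$, and let $x_1 \ge x_0$ have depth $z$, with $x_1 = x_0$ if $z = \lambda$.
For $i \in S$, write $b_i = h_i(x_1)$, and let $d_i$ be the increase of $h_i$ from depth $c$ to depth $z$.
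Then $\sum_i d_i = z - c$.
As $dQ = \sum_i h_i\,dh_i \le y\,dy$, we have
\[
D := Q(z) - Q(c) = \sum_{i \in S} \left( b_i d_i - \frac{d_i^2}{2} \right) \le \frac{\Lambda^2 - c^2}{2} < 0.26 .
\]
For $y \in [c,z]$, define
\[
G(y) = g(y) + \int_c^y \big(a(w) - \kappa(y)\big)\,dQ(w).
\]
Integrating by parts, this integral equals $\gamma(y) (Q(y) - Q(c)) + \int_c^y \gamma(w) (Q(w) - Q(c))\,dw$.
So Lemma~\ref{lem:free}(c) gives $C_S \ge G(y)$ at depth $y$.
Also $G(y) \le g(\Lambda) + 0.26\,(a(c) - \kappa(y))$, which is always less than $0.58$, and is less than $0.55$ if $y = \Lambda$.
We claim that
\begin{equation}
\label{eq:main}
\Gamma(x_1) + F_j(x_1)\big(G(z) - e^{-z}\big) \ge A(z) - 1 - 0.508\,D .
\end{equation}

To see this, let $\eta$ be the depth of $X_j$, clipped to $[c,z]$.
Let $\psi(y) = g(y) - e^{-y}$, so that $\psi(c) = 0$ and $\psi + \psi' = a$.
The $j$-th summand of $\Gamma(x_1)$ and the second term of \eqref{eq:main} add up to at least $\E[G(\eta) - e^{-\eta}]$.
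Now take $i \in S$ and parametrize levels by their depth $y \in (c,z)$.
The law of $X_i$ becomes $e^{-h_i}\,dh_i$.
For almost every $y$, Lemma~\ref{lem:free}(b) applied to $S-i$ and $j$ gives
\[
B_i - U_{T-i} \ge \Pr(\eta > y)\,\psi(y - h_i) + \Pr(\eta \le y)\,a(y - h_i).
\]
The convexity in Lemma~\ref{lem:numbers}(a) yields the tangent bounds
\[
e^{-h} \psi(y-h) \ge \psi(y) - h\,a(y), \qquad e^{-h} a(y-h) \ge a(y) - h\,\kappa(y).
\]
We sum over $i \in S$, using $\sum_i dh_i = dy$ and $\sum_i h_i\,dh_i = dQ$.
The left side of \eqref{eq:main} is then at least the expectation of
\[
\psi(\eta) + \int_c^\eta (a - \kappa(\eta))\,dQ + \int_c^\eta (\psi\,dy - a\,dQ) + \int_\eta^z (a\,dy - \kappa\,dQ) \ \ge\ \int_c^z a\,dy - 0.508\,D .
\]
This proves \eqref{eq:main}.
We now distinguish two cases.

\begin{enumerate}
\item $\lambda \le \Lambda$.

By \eqref{eq:gamma}, the lemma is equivalent to
\begin{equation}
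\label{eq:equiv}
1 + \Gamma(x_0) + \sum_{i \in T-1} (1 - p_i)\big(\rho + \Phi(T-i)\big) \ge |T|\,P(\lambda).
\end{equation}
If $\lambda \le c$, set $b_i = h_i(x_0)$ and $d_i = D = 0$.
We have
\begin{equation}
\label{eq:first}
1 + \Gamma(x_0) + (1 - p_j)\rho \ge A(\lambda) - 0.508\,D .
\end{equation}
For $\lambda \le c$ this holds because $A(\lambda) = 1$.
For $\lambda > c$ it follows from \eqref{eq:main}, since $0.58 - e^{-\Lambda} < \rho$.

For $i \in S$, let $t_i = e^{-b_i} P(\lambda - b_i) = e^{-\lambda} Y(\lambda - b_i)$.
By Taylor's formula,
\[
t_i = P(\lambda) - b_i \big(P(\lambda) + P'(\lambda)\big) + e^{-\lambda} \int_0^{b_i} (b_i - u)\,Y''(\lambda - u)\,du .
\]
Keep only the range $u < d_i$ of the integral, where $\lambda - u > c$, and apply Lemma~\ref{lem:numbers}(b).
Summing and using \eqref{eq:identities}, we get $\sum_{i \in S} t_i \ge (|T|+1) P(\lambda) - A(\lambda) + 0.508\,D$.
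With $t_j = (1 - p_j)\rho$, adding \eqref{eq:first} gives
\[
1 + \Gamma(x_0) + \sum_{i \in T} t_i \ge (|T|+1)\,P(\lambda).
\]
Every $t_i$, and in particular $t_1$, is at most $P(\lambda)$, because $Y$ is increasing and $\rho \le P(\lambda)$.
For $i \ne 1$ we have $t_i \le (1 - p_i)(\rho + \Phi(T-i))$, because $\Phi \ge 0$ and $\lambda(T-i) = \lambda - b_i$ when $i \ne j$.
This gives \eqref{eq:equiv}.

\item $\lambda > \Lambda$.

Now $\Phi(T) = 0$, so it suffices to show that $U_T(x_0) + H \ge \rho$.
We split $H$ at $x_1$.
By \eqref{eq:gamma} and \eqref{eq:main},
\begin{equation}
\label{eq:top}
\sum_{i \in T} \int_{x_1}^\infty \sigma_i\,dF_i + F_j(x_1)\big(G(\Lambda) - \rho\big) \ge \rho + \big[A(\Lambda) - (\Lambda+2)\rho\big] - \sum_{i \in S} \Delta_i ,
\end{equation}
where $\Delta_i = 0.508\,(b_i d_i - d_i^2/2) - \rho\,(b_i - 1 + e^{-b_i})$.
Let $u = 0.508\,d_i/\rho$, which is less than $0.37$.
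Then
\[
\max_{b \ge 0} \big\{ ub - (b - 1 + e^{-b}) \big\} = u + (1-u)\ln(1-u) = \sum_{k \ge 2} \frac{u^k}{k(k-1)} \le 0.6\,u^2 .
\]
Hence $\Delta_i \le (0.6 \cdot 0.508^2/\rho - 0.254)\,d_i^2 \le 0.155\,d_i^2$, and $\sum_i \Delta_i \le 0.155\,(\Lambda - c)^2 < 0.012$.
The square bracket in \eqref{eq:top} exceeds $0.012$, so the left side of \eqref{eq:top} is at least $\rho$.

It remains to show that
\[
U_T(x_0) + \sum_{i \in T} \int_{x_0}^{x_1} \sigma_i\,dF_i \ge F_j(x_1)\big(G(\Lambda) - \rho\big).
\]
As $C_S$ is nonincreasing, the $j$-th summand is at least $(F_j(x_1) - F_j(x_0))(G(\Lambda) - \rho)$.
The other terms are nonnegative, so we are done if $F_j(x_0) = 0$.
Otherwise $F_i(x_0) \ge F_j(x_0) > 0$ for all $i$, and so $F_i(x_1) - F_i(x_0) \ge F_j(x_0)\,(h_i(x_0) - h_i(x_1))$.
The other terms therefore add up to at least
\[
F_j(x_0) \big( e^{-\lambda} + 0.068\,(\lambda - \Lambda) \big) \ge F_j(x_0) \cdot 0.068\,(1 - \ln 0.068 - \Lambda) > 0.177\,F_j(x_0).
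\]
This is enough, since $G(\Lambda) - \rho < 0.171$. \qedhere
\end{enumerate}
\end{proof}

Consistency has a second cost, which our constructions do not exploit.
If candidate 1 is low, the algorithm may be forced to reject a correct winner.
Let $\pi$ be the probability that the winner is a correct candidate other than 1.
The next lemma shows that the surplus covers this loss.

\begin{lemma}
\label{lem:low}
In every state, $H \ge 0$ and
$\displaystyle \ell_1 H + L \ge \rho\,\pi + 0.2\,(1 - \ell_1) \sum_{i \in T-1} \ell_i$.
\end{lemma}
\begin{proof}
By \eqref{eq:identities}, $e^z g'(z)$ is decreasing, so $g$ is a concave function of $u = e^{-z}$.
At $u = 0$, $e^{-c}$ and $1$ it takes the values $0.5801\ldots$, $e^{-c}$ and $0$.
It follows that $g \ge 0.58(1-u)$, and that $V$ is at least both $0.58(1-u) + 0.28u$ and $0.5(1-u) + 0.38u$.
So Lemma~\ref{lem:free}(a) gives two bounds, in which probabilities are conditioned on $X_i = x$:
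\begin{align}
B_i(x) &\ge 0.58 \Pr(\text{another candidate is the winner}) + 0.28 \Pr(i \text{ is the winner}), \label{eq:line1}\\
B_i(x) &\ge 0.50 \Pr(\text{another candidate is the winner}) + 0.38 \Pr(i \text{ is the winner}). \label{eq:line2}
\end{align}
Let $\xi_i$ be $0.2$ if another candidate is the winner, $-0.1$ if $i$ is the winner, and $0$ if there is no winner.
As $\rho < 0.38$, we get $\sigma_i(x) \ge \E[\xi_i \mid X_i = x]$ from \eqref{eq:line1}, and $\sigma_i \ge 0$ from \eqref{eq:line2}.

Let $i \ne 1$.
If $i$ is low and candidate 1 is not, then $\xi_i = 0.2$.
If $x$ is a high value, then
\[
\ell_1 \sigma_i(x) \ge \ell_1 \big(0.2 - 0.3\,U_{T-i}(x)\big) \ge \ell_1 \big(0.2 - 0.3\,U_{T-i-1}(x)\big) = \E[\xi_i;\ 1 \text{ is low} \mid X_i = x].
\]
Let $\xi$ be the sum of the $\xi_i$ over the wrong candidates in $T-1$, and let $N$ be their number.
We have shown that
\[
\ell_1 H + L \ge 0.2\,(1 - \ell_1) \sum_{i \in T-1} \ell_i + \E[\sigma_1(X_1) + \xi;\ 1 \text{ is low}].
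\]
The event defining $\pi$ implies that candidate 1 is low.
So it suffices to fix a low value $X_1 = x$ and prove that $B_1(x)$ is at least the expectation of the following \emph{demand}:
\[
\begin{cases}
0.76 - 0.2N & \text{if the winner is correct},\\
0.68 - 0.2N & \text{if the winner is a wrong candidate other than 1},\\
0.38 - 0.2N & \text{if the winner is candidate 1},\\
0 & \text{if there is no winner}.
\end{cases}
\]

Let $\alpha < \beta$ be the two smallest indices in $T-1$, as far as they exist.
Besides \eqref{eq:line1} and \eqref{eq:line2}, we bound $B_1(x)$ from below by the success probabilities of three rules.
We describe each for fixed values, over the random order of $T-1$.
\begin{itemize}
\item \textsc{Stop} hires candidate 1.

\item \textsc{Next} rejects candidate 1, and hires the first candidate above both $x$ and the lower end of $I_\beta$ (just above $x$ if there is no $\beta$).
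If the winner is one of $k$ such candidates, it succeeds with probability $1/k$.

\item \textsc{Greedy} rejects candidate 1, and hires the first candidate that beats all earlier values and the intervals $I_i$ of all unseen candidates.

Suppose that the winner is correct.
Then nobody is hired before it, and it is hired if all candidates of smaller index precede it.
These are all wrong, so \textsc{Greedy} succeeds with probability at least $1/(N+1)$, and surely if the winner is $\alpha$.

Suppose instead that the winner is the only wrong candidate in $T-1$.
Then it is hired if it is reached, and only the best correct candidate can be hired before it.
So \textsc{Greedy} succeeds with probability at least $1/2$.
\end{itemize}
Each of these five lower bounds is the expectation of a nonnegative function of the values.
We give a convex combination of these functions that meets the demand for every realization.

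\begin{enumerate}
\item $x$ is above $I_\alpha$, or $T = \{1\}$.

The winner cannot be correct, and \eqref{eq:line2} alone meets the demand.

\item $x$ is below $I_\alpha$, and above $I_\beta$ if $\beta$ exists.

Use weight $0.4$ on \eqref{eq:line1}, $0.07$ on \textsc{Stop}, $0.15$ on \textsc{Next} and $0.38$ on \textsc{Greedy}.
At most $N+1$ candidates exceed $x$.
\begin{itemize}
\item A correct winner must be $\alpha$.
We get $0.232 + 0.15 + 0.38 \ge 0.76$ if $N = 0$, and at least $0.232 + 0.38 \ge 0.56$ otherwise.
\item For a wrong winner other than 1, we get at least $0.232 + 0.53/2 \ge 0.48$ if $N = 1$, at least $0.232 + 0.15/3 \ge 0.28$ if $N = 2$, and at least $0.232 \ge 0.08$ otherwise.
\item If the winner is candidate 1, then $\alpha$ is wrong, so $N \ge 1$. We get $0.112 + 0.07 \ge 0.18$.
\end{itemize}

\item $x$ is below $I_\beta$.

Use weight $0.5$ on \eqref{eq:line1}, $0.06$ on \textsc{Next} and $0.44$ on \textsc{Greedy}.
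\begin{itemize}
\item Let the winner be correct.
If $N = 0$, it is $\alpha$ and we get $0.29 + 0.06/2 + 0.44 = 0.76$.
If $N = 1$, it is either $\alpha$, which gives at least $0.73$, or $\beta$, which gives at least $0.29 + 0.06 + 0.44/2 \ge 0.56$.
We get at least $0.29 + 0.44/3 \ge 0.36$ if $N = 2$, and at least $0.29 \ge 0.16$ otherwise.
\item For a wrong winner other than 1, we get at least $0.29 + 0.44/2 \ge 0.48$ if $N = 1$, and at least $0.29 \ge 0.28$ otherwise.
\item If the winner is candidate 1, then $\alpha$ and $\beta$ are both wrong, and the demand is negative. \qedhere
\end{itemize}
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $W(T,f)$ be the success probability of the algorithm from state $(T,f)$, and let $M(T,f)$ be the probability that there is a winner.
Put $\omega = q_1/(q_1 + \ell_1)$, or $\omega = 0$ if $p_1 = 1$.
This number does not depend on the state, and it satisfies $\omega(1 - p_1) = q_1$ and $\omega \le 1 - \ell_1$.
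We prove by induction on $|T|$ that
\[
W(T,f) \ge \rho\,M(T,f) + \omega\,\Phi(T).
\]
The theorem follows, since $M = 1$ in the initial state and $\Phi \ge 0$.

Conditioning on the next arrival gives
\[
|T|\,W(T,f) = q_1 U_{T-1}(x_0) + \sum_{i \in T} \E[B_i(X_i);\ i \text{ is wrong}] + \sum_{i \in T-1} \E\big[W(T-i, \max\{f, X_i\});\ i \text{ is correct}\big].
\]
We apply the induction hypothesis to the last sum, which is empty when $T = \{1\}$.
For $i \ne 1$, the event that there is a winner splits into three parts: $i$ is wrong; $i$ is correct and another candidate is the winner; or $i$ is correct and is the winner.
The second part has probability $\E[M(T-i, \max\{f, X_i\});\ i \text{ is correct}]$, and the third parts add up to $\pi$.
For $i = 1$, the probability that $i$ is wrong and there is a winner is $M(T,f) - q_1$.
Therefore,
\begin{align*}
|T|\,\big(W(T,f) - \rho\,M(T,f)\big)
&\ge q_1 \big(U_{T-1}(x_0) - \rho\big) + H + L - \rho\,\pi + \omega \sum_{i \in T-1} q_i\,\Phi(T-i)\\
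&\ge \omega\,|T|\,\Phi(T) + (1 - \omega) H + L - \rho\,\pi - \omega \sum_{i \in T-1} \ell_i\,\Phi(T-i) \tag{Lemma~\ref{lem:high}}\\
&\ge \omega\,|T|\,\Phi(T) + \ell_1 H + L - \rho\,\pi - 0.2\,(1 - \ell_1) \sum_{i \in T-1} \ell_i\\
&\ge \omega\,|T|\,\Phi(T). \tag{Lemma~\ref{lem:low}}
\end{align*}
The third line uses $\omega \le 1 - \ell_1$, $H \ge 0$ and $\Phi < 0.2$.
This completes the induction.
\end{proof}

\paragraph{Extension to larger $n$.}
Theorems~\ref{thm:product} and~\ref{thm:coin} hold for every larger $n$, with the same values, by the padding of \cite{CL24}.
Add candidates whose true and predicted values are both $1$.
They are never the best, and their positions are independent of the values and the relative order of the original candidates, so they only supply the algorithm with random bits.
Constant columns also preserve independence.
Together with Theorem~\ref{thm:tight}, this shows that the infimum in Goal~\ref{goal} is at least $\rho$ for every $n$ and converges to $\rho$ as $n \to \infty$.

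\end{document}
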